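# A Prékopa Theorem for Standard Self-Concordance, and Dimension-Free Percentile Optimization for Self-Concordant Posteriors

Claude

*Autonomous unpublished manuscript*

## Abstract

Value-at-Risk (VaR) methods for offline reinforcement learning promise ambiguity sets whose radius does not grow with the number of states. This promise is justified by a normal approximation of the posterior, which holds when the number of states is fixed and the data grow. We prove finite-sample normal approximations with no dependence on dimension, for arbitrarily correlated posteriors whose negative log-density is self-concordant.

Our main theorem is a third-order analogue of Prékopa's theorem: self-concordance with constant $M$ is preserved by marginalization if and only if $M\le2$. We deduce a dimension-free Berry–Esseen bound for functionals with controlled second and third derivatives. We then consider an MDP with rewards in $[0,1]$, effective horizon $H$, and a posterior with $M=2/\sqrt m$, where $m\ge H$. In the basic examples, $m$ is the smallest count of a possible transition. At any fixed confidence level, one second-order cone program built from the posterior mean and covariance optimizes the percentile criterion to within $O(H^2\log^2(em)/m)$, whatever the numbers of states and actions.

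## 1 Introduction

An offline reinforcement learning agent must choose a policy without knowing the transition probabilities. The *percentile criterion* asks for the policy whose return has the largest lower quantile under the posterior [5]. It is usually approximated by a robust MDP whose ambiguity sets are credible regions.

Lobo, Cousins, Zick and Petrik [10] showed that credible regions are too large. The ambiguity sets implicit in their VaR Bellman operator have asymptotic radius $\Phi^{-1}(1-\alpha)$, whereas a credible region on $S$ states needs a radius of order $\sqrt S$. Their analysis assumes that the posterior is asymptotically normal, with $S$ fixed. The advantage matters most when $S$ is large, and then the posterior may be far from every normal law.

A quantile, however, depends on a single functional of the model. For independent coordinates, classical central limit theorems can show that this functional is nearly normal. Those theorems do not apply when the prior shares information across states. The difficulty is to integrate out arbitrarily many dependent coordinates without accumulating error.

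**Our Contributions.** We show that self-concordance, the regularity condition behind interior-point methods, passes through this integration with no loss.

1. For $M\le2$, every marginal of an $M$-self-concordant law is $M$-self-concordant. This fails for every $M>2$ (Theorem 3.1).
2. Under an $M$-self-concordant law, functionals with controlled second and third derivatives obey a Berry–Esseen bound with an absolute constant (Theorem 3.2).
3. For a posterior with $M=2/\sqrt m$ and rewards in $[0,1]$, the percentile return of every policy has a mean–deviation formula with error $O_\delta(H^2/m)$. For $m\ge H$, a cone program optimizes the criterion to this accuracy, up to logarithms (Theorems 4.1 and 4.2).
4. For $M\le2$, the radius $\Phi^{-1}(1-\alpha)$ is correct in every dimension up to an error $O(M\log(1/\alpha))$ (Theorem 5.1).

### 1.1 Related Work

Delage and Mannor [5] solve the percentile problem with Gaussian rewards by a cone program. For independent Dirichlet transitions with $N$ samples, they obtain loss $O(N^{-1/2})$. Mannor et al. [11] expand the bias and variance of value estimates. Our program combines the conic form of [5] with such a linearization. Gupta [6] identified the normal-quantile ellipsoid as the asymptotically smallest safe convex ambiguity set in fixed dimension. Tighter ambiguity sets for MDPs are developed in [1, 10, 13].

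Prékopa [14] proved that marginalization preserves log-concavity. Self-concordance was introduced by Nesterov and Nemirovskii [12], and is known to survive partial *minimization*. Bubeck and Eldan [3] proved it for the Cramér transform of the uniform law on a convex body, which is a different object from a marginal density. We know of no earlier preservation theorem for partial *integration*. The link between log-concavity and heat flow is classical [2], and our maximum principle follows the pattern of Hamilton's for tensors [7].

Laplace approximations of a whole posterior need the dimension, or an effective dimension, to be small relative to the sample size [8, 16]. Klartag's central limit theorem [9] treats most directions of a log-concave law, while a policy may select any direction. Theorem 3.2 is closest in form to Chatterjee's second-order Poincaré inequality [4], which concerns independent or Gaussian inputs.

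## 2 Preliminaries

We consider an MDP with $S$ states, $A$ actions, known rewards $r(s,a,s')\in[0,1]$, initial distribution $p_0$ and discount $\gamma\in(0,1)$. Let $H=1/(1-\gamma)$. A model $P$ has rows $p_{s,a}$ and entries $P_e$, where $e=(s,a,s')$. Policies may be randomized and history-dependent. The expected discounted return of $\pi$ in $P$ is $\rho(\pi,P)$.

The random model $\tilde P$ follows the posterior, with mean $\bar P$ and covariance $\Sigma$. We write $z_\alpha=\Phi^{-1}(1-\alpha)$. The letter $C$ and the notation $O(\cdot)$ refer to absolute constants in all statements and proofs, and $C_\delta$ depends only on $\delta$.

**Percentile Criterion.** Let $\mathrm{VaR}_\delta[Y]=\sup\{y:\Pr[Y\ge y]\ge1-\delta\}$. For $\delta\in(0,1/2)$, the optimal percentile return is
$$\rho^\star=\sup_\pi\ \mathrm{VaR}_\delta[\rho(\pi,\tilde P)].$$

**Self-Concordant Posteriors.** Let $V:\mathbb R^d\to(-\infty,\infty]$ be convex and lower semicontinuous, with nonempty open domain $\Omega$. Suppose its Hessian is positive definite and locally Lipschitz on $\Omega$, and write $\|h\|_x^2=D^2V(x)[h,h]$. For $M>0$, we call $V$ *$M$-self-concordant* if
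$$|D^3V(x)[h,h,h]|\le M\|h\|_x^3\qquad\text{for almost every }x\in\Omega\text{ and all }h.\tag{1}$$
The standard constant of [12] is $M=2$. A random vector is $M$-self-concordant if its density on its affine hull is proportional to $e^{-V}$ for such a $V$. Constant vectors are included by convention.

Condition (1) says that $t\mapsto1/\|h\|_{x+th}$ is $(M/2)$-Lipschitz. Therefore
$$\frac{\|h\|_x}{1+\frac M2|t|\,\|h\|_x}\le\|h\|_{x+th}\le\frac{\|h\|_x}{1-\frac M2|t|\,\|h\|_x},\tag{2}$$
where the upper bound holds while its denominator is positive. Since $V$ tends to infinity at $\partial\Omega$,
$$x\in\Omega,\quad\|h\|_x<2/M\quad\Longrightarrow\quad x+h\in\Omega.\tag{3}$$
Inequality (1) is preserved by sums and affine substitutions.

**Example 2.1.** Suppose every possible transition $e$ has count $n_e\ge m$, including pseudo-counts. Under a Gaussian prior restricted to the set of models,
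$$V(P)=-\sum_e n_e\log P_e+\tfrac12(P-P^0)^\top\Lambda(P-P^0).$$
This function is $(2/\sqrt m)$-self-concordant for *every* $\Lambda\succeq0$. The choice $\Lambda=0$ gives independent Dirichlet rows. We may also impose any affine constraints that leave the domain nonempty, as in linear mixture models. When entries are tied, only their pooled count must reach $m$.

## 3 Marginals of Self-Concordant Posteriors

**Theorem 3.1 (Marginalization).** *Let $0<M\le2$. If $X$ is an $M$-self-concordant random vector, so is every affine image of $X$. In particular, if $V(t,y)$ is $M$-self-concordant and $e^{-V}$ is integrable, then*
$$W(t)=-\log\int e^{-V(t,y)}\,dy$$
*is $M$-self-concordant. For every $M>2$, this fails for some $V$ on $\mathbb R^2$.*

Thus the threshold is exactly the standard constant. For $M\le2$, the class is also closed under sums of independent vectors, and under integrating out the hyperparameters of a jointly self-concordant hierarchical posterior.

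A one-dimensional law with small $M$ is nearly normal, so Theorem 3.1 controls every linear functional. The next result extends this to nonlinear ones.

**Theorem 3.2 (Normal Approximation).** *Let $X$ be $M$-self-concordant and let $\varepsilon\ge0$. Suppose that $g\in C^3(\Omega)$ satisfies*
$$|D^2g(x)[h,h]|\le\varepsilon\|h\|_x^2,\qquad|D^3g(x)[h,h,h]|\le\varepsilon M\|h\|_x^3$$
*for all $x\in\Omega$ and all $h$. If $\sigma^2=\mathrm{Var}\,g(X)\in(0,\infty)$, then*
$$\sup_t\left|\Pr\left[\frac{g(X)-\mathbb Eg(X)}\sigma\le t\right]-\Phi(t)\right|\le C\left(M+\frac\varepsilon\sigma\right).$$

Centering at the mean is essential. A vector of $d$ independent $\mathrm{Gamma}(m+1)$ variables has $M=2/\sqrt m$. The value of its sum at the joint mode lies $\sqrt{d/(m+1)}$ standard deviations below the mean of the sum.

## 4 Percentile Criterion Optimization

Throughout this section, $\tilde P$ is $(2/\sqrt m)$-self-concordant. No independence is assumed.

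### 4.1 Performance Guarantees

Let $\sigma(\pi)$ be the standard deviation of $\rho(\pi,\tilde P)$. Let $\sigma_{\rm lin}(\pi)$ be that of the linearization $D\rho(\pi,\bar P)[\tilde P-\bar P]$, which depends on the posterior only through $\bar P$ and $\Sigma$.

**Theorem 4.1 (Percentile Returns).** *For every policy $\pi$ with $\sigma(\pi)>0$, the standardized return is within Kolmogorov distance $CH^2/(m\sigma(\pi))$ of the standard normal law. For every policy and every $\delta\in(0,1/2)$,*
$$\Bigl|\mathrm{VaR}_\delta[\rho(\pi,\tilde P)]-\rho(\pi,\bar P)+z_\delta\,\sigma_{\rm lin}(\pi)\Bigr|\le C\delta^{-3/2}\,\frac{H^2}m.$$

### 4.2 Conic Programming Algorithm

The formula in Theorem 4.1 is not a conic objective, because $\sigma_{\rm lin}(\pi)$ involves the value function of $\pi$. We replace that value function by a fixed one.

**Algorithm 1.** The input is $\bar P$, $\Sigma$ and $\delta$.

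1. Compute the optimal value function $\bar v$ of $\bar P$. Set $\bar w_{s,a}=r_{s,a}+\gamma\bar v$ and $c(u)_{s,a,s'}=u(s,a)\,\bar w_{s,a}(s')$.
2. Find a maximizer $\hat u$ of
$$J(u)=\sum_{s,a}u(s,a)\,\bar p_{s,a}^\top r_{s,a}-z_\delta\,|\Sigma^{1/2}c(u)|$$
over $u\ge0$ satisfying $\sum_au(s',a)=p_0(s')+\gamma\sum_{s,a}u(s,a)\bar p_{s,a}(s')$ for all $s'$.
3. Return $\hat\pi(a|s)\propto\hat u(s,a)$, choosing arbitrarily at unvisited states.

**Theorem 4.2 (Performance).** *If $m\ge H$, then both $\rho^\star-\mathrm{VaR}_\delta[\rho(\hat\pi,\tilde P)]$ and $|\rho^\star-J(\hat u)|$ are at most*
$$C_\delta\,\frac{H^2\log^2(em)}m.$$

The policy $\hat\pi$ is stationary, while $\rho^\star$ is the optimum over all history-dependent policies.

## 5 Comparison with the VaR Framework

Following [6], call a closed convex set $\mathcal U$ *$\alpha$-safe* for $X$ if
$$\inf_{x\in\mathcal U}w^\top x\le\mathrm{VaR}_\alpha[w^\top X]\qquad\text{for every }w.$$
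If $X$ has mean $\mu$ and covariance $\Sigma_X$, let $\mathcal E(R)=\{\mu+\Sigma_X^{1/2}y:|y|\le R\}$.

**Theorem 5.1 (Finite-Sample Radius).** *Let $X$ be $M$-self-concordant with $M\le2$. Let $\alpha\in(0,1/2]$ and $\eta=CM(1+z_\alpha^2)$. For every $w$,*
$$\Bigl|\mathrm{VaR}_\alpha[w^\top X]-w^\top\mu+z_\alpha\sqrt{w^\top\Sigma_Xw}\Bigr|\le\eta\sqrt{w^\top\Sigma_Xw}.$$
*Consequently $\mathcal E(z_\alpha+\eta)$ is $\alpha$-safe. If $\eta\le z_\alpha$, every $\alpha$-safe set contains $\mathcal E(z_\alpha-\eta)$.*

By Theorem 3.1, this applies to each row of a correlated self-concordant posterior. At the level $\alpha=\delta/S$ used in [10], with $\delta$ fixed, the asymptotic radius has small relative error as soon as $m\gg\log(S/\delta)$.

Even with the correct radius, row-by-row backups lose more than Algorithm 1.

**Example 5.2.** Consider one decision between two actions, each paying $1$ with an independent $\mathrm{Beta}(m+1,m+1)$ probability. At any level $\alpha\le\delta$, the VaR Bellman value is at most $\frac12-z_\delta/\sqrt{8m}+o(m^{-1/2})$. The uniform mixture of the actions has percentile return $\frac12-z_\delta/\sqrt{16m}+o(m^{-1/2})$. The VaR framework therefore has loss of order at least $m^{-1/2}$.

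## 6 Conclusion

For self-concordant posteriors, the normal approximation behind percentile methods holds at finite sample sizes, in every dimension and under arbitrary correlation. The application has three limitations. The parameter $M$ is global, so one rarely observed transition can determine it. We have not computed the absolute constants. Finally, Algorithm 1 takes the posterior mean and covariance as given.

## Appendix

Besides Prékopa's theorem, we use four standard facts. Here $\|Y\|_q$ denotes the $L^q$ norm of a random variable.

- **Brascamp–Lieb [2].** If $X$ has density proportional to $e^{-V}$ on an open convex set, with $\nabla^2V\succ0$, then $\mathrm{Var}\,g(X)\le\mathbb E[\nabla g^\top(\nabla^2V)^{-1}\nabla g]$.
- **Borell's lemma.** A real log-concave variable satisfies $\|Y\|_q\le Cq\|Y\|_1$ for $q\ge1$, and hence has exponential tails.
- **Esseen's inequality.** The Kolmogorov distance between a law and a normal law of variance $\sigma^2$ is at most $C\int_0^T|\varphi_1(\omega)-\varphi_2(\omega)|\,d\omega/\omega+C/(\sigma T)$, where $\varphi_1,\varphi_2$ are their characteristic functions.
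- **Martingale moments [15].** Martingale differences satisfy $\|\sum_iD_i\|_q^2\le(q-1)\sum_i\|D_i\|_q^2$ for $q\ge2$.

### A. Proof of Theorem 3.1

**Lemma A.1 (Limits).** *Let finite $M$-self-concordant functions $W_n$ converge pointwise to $W:\mathbb R^k\to(-\infty,\infty]$, with $0<\int e^{-W}<\infty$. Then $W$ is $M$-self-concordant.*

*Proof.* The limit is convex, and convergence is locally uniform on the nonempty interior $\Omega$ of its domain. By (2), with the norm defined by $W_n$,
$$W_n(x+h)+W_n(x-h)-2W_n(x)\ge\int_{-1}^1\frac{1-|t|}{(\|h\|_x^{-1}+M|t|/2)^2}\,dt.$$
The right side tends to infinity with $\|h\|_x$. So the Hessians are locally uniformly bounded on $\Omega$, and by (1) they are locally equi-Lipschitz. By Arzelà–Ascoli they converge locally uniformly to $\nabla^2W$. Inequality (1), integrated along segments, passes to the limit.

Integrating the upper bound in (2) and taking limits gives, for $x\in\Omega$ and $\|h\|_x<2/M$,
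$$W(x+h)\le W(x)+\nabla W(x)^\top h+\frac{\|h\|_x^2}{2(1-M\|h\|_x/2)^2}.$$
If $\|h\|_x=0$ for some $h\ne0$, then $W$ is bounded above on a half-line from an interior point. This contradicts integrability. Hence the Hessian is positive definite, and (3) holds.

Finally, let $x\in\Omega$ and $x+h\in\partial\Omega$. By (3), $\|h\|_{x+th}\ge2/(M(1-t))$ for $0\le t<1$. Integrating twice shows that $W(x+th)\to\infty$ as $t\uparrow1$. Thus $W$ and its lower semicontinuous hull are infinite on $\partial\Omega$. ∎

By a linear change of variables, it suffices to treat the projection $x=(t,y)\mapsto t$, with $y\in\mathbb R^j$.

**Step 1: heat flow in $y$.** First assume that $V$ is finite and smooth, that $\nabla^2V\succeq\eta I$ with $\eta>0$, and that each derivative of order at least two is bounded. Define
$$V_\tau(x)=-\log\mathbb E\,e^{-V(x+\sqrt\tau Z)},\qquad0\le\tau\le\tau_1,$$
where $Z$ is standard normal in the $y$-coordinates and $\tau_1$ is arbitrary. This function is smooth up to $\tau=0$ and solves
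$$\partial_\tau V_\tau=\tfrac12\Delta_yV_\tau-\tfrac12|\nabla_yV_\tau|^2.\tag{4}$$

We need some bounds that are uniform in $(\tau,x)$. They may depend on $V$, $\tau_1$ and the dimension, since they will not affect the conclusion.

A spatial derivative of $V_\tau$ is a signed sum of joint cumulants of derivatives of $V$ at $x+\xi$. Here $\xi$ has density proportional to $\exp(-V(x+\xi)-|\xi|^2/2\tau)$ on the $y$-space. By Brascamp–Lieb and Borell's lemma, the centered moments of $\xi$ are uniformly bounded. Every derivative of $V$ of positive order is Lipschitz, so cumulants with two or more arguments are bounded. It follows that every spatial derivative of $V_\tau$ of order at least two is bounded, and that $\nabla V_\tau$ grows at most linearly.

With $\eta'=\eta/(1+\eta\tau_1)$, the function $V(x+\xi)+|\xi|^2/2\tau-\eta'|x|^2/2$ is jointly convex. Prékopa's theorem then gives $\nabla^2V_\tau\succeq\eta'I$.

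**Step 2: a maximum principle.** For a fixed direction $h\neq0$, put
$$Q=\partial_h^2V_\tau,\qquad T=\partial_h^3V_\tau,\qquad b=\nabla_y\partial_hV_\tau,\qquad c=\nabla_yQ,\qquad\Psi=T-MQ^{3/2}.$$
Let $L=\frac12\Delta_y-\nabla_yV_\tau\cdot\nabla_y$. Differentiating (4) gives
$$(\partial_\tau-L)Q=-|b|^2,\qquad(\partial_\tau-L)T=-3\,b\cdot c.$$
By the chain rule,
$$(\partial_\tau-L)\Psi=-3\,b\cdot c+\frac{3M}2\sqrt Q\,|b|^2+\frac{3M}{8\sqrt Q}\,|c|^2.\tag{5}$$

Suppose $h$ maximizes $\Psi(\tau,x,\cdot)$ on the Euclidean unit sphere. Since $\Psi$ is positively homogeneous of degree three, $\nabla_h\Psi=3\Psi h$. The $y$-components of this identity read
$$c=M\sqrt Q\,b+\Psi h_y.$$
Substitute this into (5). By the bounds of Step 1, there is a finite $K$ such that
$$(\partial_\tau-L)\Psi\le\frac{3M}8\,(M^2-4)\sqrt Q\,|b|^2+K|\Psi|\le K|\Psi|.\tag{6}$$
This is the only place where $M\le2$ is used.

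Let $\chi(x)=\log(1+|x|^2)$. Since $\nabla V_\tau$ grows at most linearly, we can choose $K'>\sup|L\chi|$. For $\epsilon>0$ and $|h|=1$, consider
$$G=e^{-K\tau}\Psi-\epsilon(\chi+K'\tau).$$
Suppose $G$ is positive somewhere. Since $\Psi$ is bounded, $G$ attains a positive maximum. There $\Psi>0$, so $\tau>0$ by the hypothesis on $V$. Also $h$ maximizes $\Psi(\tau,x,\cdot)$, and maximality in $(\tau,x)$ gives $(\partial_\tau-L)G\ge0$. But (6) gives $(\partial_\tau-L)G<0$, a contradiction.

Letting $\epsilon\downarrow0$ proves $\Psi\le0$. Applying this to $h$ and $-h$ shows that every $V_\tau$ is $M$-self-concordant. So is
$$t\mapsto V_\tau(t,0)-\tfrac j2\log(2\pi\tau)=-\log\int e^{-V(t,y)-|y|^2/2\tau}\,dy.$$
Let $\tau\to\infty$ and apply Lemma A.1. This proves the theorem under the assumptions of Step 1.

**Step 3: removing smoothness.** Suppose only that $V$ is finite and that its Hessian lies between two positive multiples of $I$. By (1), the Hessian is globally Lipschitz. On a ball of radius $r$, the quantity $\|h\|_x$ therefore varies by a factor $1+o(1)$ as $r\to0$, uniformly in the ball and in $h$.

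Mollifying $V$ at scale $r$ thus gives an $M(1+o(1))$-self-concordant function. Multiplying it by a factor $1+o(1)$ restores the constant $M$. The result satisfies the assumptions of Step 1. Its marginals converge by dominated convergence, and Lemma A.1 applies.

**Step 4: the general case.** Let
$$V^\eta(x)=\min_u\Bigl\{V(u)+\frac{|x-u|^2}{2\eta}\Bigr\}.$$
The minimizer $u(x)$ inverts the $C^1$ diffeomorphism $u\mapsto u+\eta\nabla V(u)$ from $\Omega$ onto $\mathbb R^d$. With $B=\nabla^2V(u(x))$, we have $\nabla^2V^\eta=B(I+\eta B)^{-1}\preceq I/\eta$. Setting $k=(I+\eta B)^{-1}h$ gives, almost everywhere,
$$D^2V^\eta[h,h]=k^\top Bk+\eta|Bk|^2,\qquad D^3V^\eta[h,h,h]=D^3V(u)[k,k,k].$$
So $V^\eta+\eta|x|^2/2$ is $M$-self-concordant and is covered by Step 3. It converges pointwise to $V$ as $\eta\downarrow0$.

Integrability and convexity give $V(x)\ge a|x|-a'$ for some $a>0$ and $a'$. Hence $V^\eta(x)\ge a|x|-a'-a^2/2$ for $\eta\le1$. Dominated convergence on each fiber and Lemma A.1 complete the proof for $M\le2$.

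**Step 5: failure for $M>2$.** Let $\beta=4/M^2<1$. On $\{|y|<1,\ t>y\}$, the function
$$V(t,y)=t-\beta\log(t-y)-\beta\log(1-y)-\beta\log(1+y)$$
is $M$-self-concordant, and $e^{-V}$ is integrable. For $t>1$, the marginal is proportional to $e^{-t}t^\beta\,\mathbb E(1-Y/t)^\beta$, where $Y$ is symmetric on $(-1,1)$ with some variance $v>0$. Expanding in a convergent series in $1/t$,
$$W(t)=\text{const}+t-\beta\log t+\frac{\beta(1-\beta)v}{2t^2}+\cdots.$$
Termwise differentiation gives
$$\frac d{dt}W''(t)^{-1/2}=\frac M2\left(1+\frac{3(1-\beta)v}{2t^2}+o(t^{-2})\right).$$
This exceeds $M/2$ for large $t$, contradicting (1). ∎

### B. Scalar Estimates and Proof of Theorem 5.1

Call a scalar variable *normalized* if its potential $W$ satisfies $W(0)=W'(0)=0$ and $W''(0)=1$. Any nonconstant self-concordant variable can be normalized by an increasing affine map. Let $B(u)=\min(u,u^{-2})$.

**Lemma B.1.** *Let $Y$ be a normalized $M$-self-concordant variable with $M\le2$.*

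*(a) For every $z\in\mathbb R$, its $\Phi(z)$-quantile is $z+O(M(1+z^2))$. Hence $\mathbb EY=O(M)$ and $\mathrm{sd}(Y)=1+O(M)$.*

*(b) If $M$ is below an absolute constant $M_0$, then for $\omega>0$,*
$$\bigl|\mathbb Ee^{i\omega Y}-e^{i\omega\mathbb EY-\omega^2\mathrm{Var}(Y)/2}\bigr|\le CM\,B(\omega\,\mathrm{sd}(Y)).$$
*This bound is affine invariant, so it also holds without normalization.*

*Proof.* (a) Let $\beta=4/M^2$, $a=\beta+1$, $G\sim\mathrm{Gamma}(a)$ and $Y_*=(G-\beta)/\sqrt\beta$. The variable $Y_*$ is normalized, with $W_*''(y)=(1+My/2)^{-2}$.

By (2), $W''\ge W_*''$ to the right of zero and $W''\le W_*''$ to the left. So $W-W_*$ is nondecreasing, and the monotone likelihood ratio shows that $Y$ is stochastically smaller than $Y_*$. By reflection, $Y$ is stochastically larger than $-Y_*$. It suffices to treat $Y_*$.

Write $G=ae^x$ and $u=\mathrm{sign}(x)\sqrt{2(e^x-1-x)}$. This is a smooth change of variables with $dx/du=u/(e^x-1)$. The function
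$$\frac d{du}\log\frac{dx}{du}=\frac1u-\frac{ue^x}{(e^x-1)^2}$$
extends continuously to zero and vanishes at both infinities, so it is bounded. The density of $\zeta=\sqrt a\,u$ is therefore proportional to $e^{-\zeta^2/2+\ell(\zeta)}$, where $\ell$ is $(C/\sqrt a)$-Lipschitz.

By likelihood ratios again, $\zeta$ lies stochastically between the normal laws with means $\pm C/\sqrt a$ and variance one. Also $|e^x-1-u|\le Cu^2$. Thus $Y_*$ is an increasing function of $\zeta$ that equals $\zeta+O(M(1+\zeta^2))$, which proves the quantile bound. The moment bounds follow by coupling quantiles.

(b) Let $f=e^{-W}$ and $f_0=e^{-y^2/2}$. On $|y|\le1/M$, (2) gives $4/9\le W''\le4$ and
$$|W''-1|\le CM|y|,\qquad|W'-y|\le CMy^2,\qquad|W-y^2/2|\le CM|y|^3.$$
Since $f''=(W'^2-W'')f$, on this interval
$$|f-f_0|+|f''-f_0''|\le CM(1+|y|^5)e^{-2y^2/9}.$$
Outside the interval, convexity gives $W\ge2|y|/(9M)$.

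To control $f''$ in the right tail, let $R=W'/\sqrt{W''}$. For $y>0$ we have $R'\ge\sqrt{W''}(1-MR/2)$, and $R(1/M)\ge2/(9M)>1$. So $R>1$ on the rest of the domain, and $f$, extended by zero, is convex on $[1/M,\infty)$. The measure $f''$ has mass $|f'(1/M)|=O(M)$ there. The left tail is the same.

Now divide $f$ by its integral. Let $F$ be the difference between this density and the normal density with the same mean and variance. The estimates above and part (a) give
$$\int|y|\,|F(y)|\,dy+|F''|(\mathbb R)\le CM.$$
Since $\int F=0$, its Fourier transform is bounded by both $CM\omega$ and $CM\omega^{-2}$. ∎

*Proof of Theorem 5.1.* By Theorem 3.1, $w^\top X$ is $M$-self-concordant. If it is constant, there is nothing to prove. For $M$ below a small absolute constant, standardize the estimate in Lemma B.1(a). For larger $M\le2$, Borell's lemma bounds the standardized quantile by $C\log(e/\alpha)\le C(1+z_\alpha^2)$, which suffices. The statements about sets follow by comparing support functions. ∎

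### C. Proof of Theorem 3.2

We add a small noise to $g(X)$ so that it becomes a coordinate of a self-concordant vector. We then remove the noise one frequency at a time.

We may assume $\mathbb Eg(X)=0$ and $\varepsilon>0$. We may also assume that $M$ and $\varepsilon/\sigma$ are at most a small absolute constant $c_0$, since otherwise the claim is trivial. Fix $0<\omega\le c_0/\varepsilon$ and set
$$\theta=\min(\sigma,1/\omega),\qquad R=\frac\theta{2\varepsilon}\ge\frac1{2c_0}.$$

**Adding noise.** Define $\psi$ by $\psi(0)=\psi'(0)=0$ and $\psi''(z)=(1+|z|/R)^{-2}$. Then $\psi\ge0$, $|\psi'|\le R$, and $\psi$ is $(2/R)$-self-concordant. Let $Z$ have potential $\psi$ and be independent of $X$. By Lemma B.1(a), its variance $\nu^2$ is at most $3/2$.

With $Y=g(X)+\theta Z$, the pair $(X,Y)$ has potential
$$U(x,y)=V(x)+\psi(z),\qquad z=\frac{y-g(x)}\theta.$$
Differentiate along a line whose $x$-direction is $h$. The hypotheses give $|z''|\le\|h\|_x^2/(2R)$ and $|z'''|\le M\|h\|_x^3/(2R)$. Hence
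$$U''=\|h\|_x^2+\psi''z'^2+\psi'z''\ge\tfrac12\|h\|_x^2+\psi''z'^2.$$
Since $U'''=V'''+\psi'z'''+\psi'''z'^3+3\psi''z'z''$ and $\psi''\le1$,
$$|U'''|\le\frac{3M}2\|h\|_x^3+\frac2R(\psi''z'^2)^{3/2}+\frac3{2R}(\psi''z'^2)^{1/2}\|h\|_x^2\le5\Bigl(M+\frac1R\Bigr)(U'')^{3/2}.$$
Also $U\ge V$, so $U$ tends to infinity at the boundary of $\Omega\times\mathbb R$. Thus $U$ is $5(M+1/R)$-self-concordant. By Theorem 3.1, so is $Y$.

**Removing noise.** Write $\varphi_g,\varphi_Y,\varphi_Z$ for the characteristic functions. Independence gives
$$\varphi_Z(\theta\omega)\bigl[\varphi_g(\omega)-e^{-\sigma^2\omega^2/2}\bigr]=\bigl[\varphi_Y(\omega)-e^{-(\sigma^2+\theta^2\nu^2)\omega^2/2}\bigr]+e^{-\sigma^2\omega^2/2}\bigl[e^{-\theta^2\nu^2\omega^2/2}-\varphi_Z(\theta\omega)\bigr].$$
Since $Z$ is symmetric and $\theta\omega\le1$, we have $\varphi_Z(\theta\omega)\ge1-\nu^2/2\ge1/4$.

Apply Lemma B.1(b) to both brackets on the right. We have $\sigma\le\mathrm{sd}(Y)\le2\sigma$, $\theta\le\sigma$, $ue^{-u^2/2}\le CB(u)$ and $1/R\le2(\varepsilon/\sigma)(1+\sigma\omega)$. Therefore
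$$\bigl|\varphi_g(\omega)-e^{-\sigma^2\omega^2/2}\bigr|\le C\Bigl(M+\frac\varepsilon\sigma\Bigr)(1+\sigma\omega)\,B(\sigma\omega).$$
The integral $\int_0^\infty(1+u)B(u)\,du/u$ is finite. Esseen's inequality with $T=c_0/\varepsilon$ finishes the proof. ∎

### D. Proof of Theorem 4.1

Put $\lambda=\sqrt{H/m}$, so that $H\lambda^2=H^2/m$.

**Relative perturbations.** Each entry $P_e$ is either identically zero or positive on $\Omega$. We discard the entries of the first kind. Applying (3) to $\pm h$ gives
$$|h_e|\le P_e\|h\|_P/\sqrt m\tag{7}$$
for every tangent direction $h$. Brascamp–Lieb then gives $\mathrm{Var}\,\tilde P_e\le\mathbb E\tilde P_e^2/m$. Borell's lemma, applied to $\tilde P_e$ and to $\tilde P_e-\bar P_e$, yields
$$\|\tilde P_e/\bar P_e-1\|_q\le Cq/\sqrt m\qquad(q\ge1).\tag{8}$$

**Derivatives of the return.** Fix $P$ and $h$. Along a trajectory of $\pi$ in $P$, let $e_i$ be the transition at time $i$, let $r_i$ be its reward, and let $\xi_i=h_{e_i}/P_{e_i}$. The rows of $h$ sum to zero, so the $\xi_i$ are martingale differences. By (7), they are bounded by $\kappa=\|h\|_P/\sqrt m$.

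The likelihood ratio of $P+uh$ through time $t$ is $\prod_{i\le t}(1+u\xi_i)$. Let $E_{k,t}$ be its coefficient of $u^k$. The recursion $E_{k,t}=E_{k,t-1}+\xi_tE_{k-1,t-1}$ has orthogonal terms, so $\mathbb E_PE_{k,t}^2\le\binom{t+1}k\kappa^{2k}$. For $k\ge1$ we have $\sum_t\gamma^t\binom{t+1}k\le H^{k+1}$. Cauchy–Schwarz now gives
$$|D^k\rho(\pi,P)[h,\dots,h]|\le k!\,\kappa^k\sum_t\gamma^t\binom{t+1}k^{1/2}\le k!\,H\lambda^k\|h\|_P^k.$$
These bounds also justify termwise differentiation.

The case $k=1$ and Brascamp–Lieb give $\sigma:=\sigma(\pi)\le H\lambda$. The posterior is $3\lambda$-self-concordant, and the cases $k=2,3$ verify the hypotheses of Theorem 3.2 with $M=3\lambda$ and $\varepsilon=2H\lambda^2$. Since $\lambda\le H\lambda^2/\sigma$, the Kolmogorov distance is at most $d_0=CH\lambda^2/\sigma$. This is the first claim.

**Quantiles.** If $d_0\le\delta/2$, the standardized quantile lies between $\Phi^{-1}(\delta-d_0)$ and $\Phi^{-1}(\delta+d_0)$. It is then within $Cd_0/\delta$ of $-z_\delta$. Otherwise, Chebyshev's inequality bounds the difference by $2\delta^{-1/2}\le4d_0\delta^{-3/2}$. In both cases, and trivially when $\sigma=0$,
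$$\bigl|\mathrm{VaR}_\delta[\rho(\pi,\tilde P)]-\mathbb E\rho(\pi,\tilde P)+z_\delta\sigma\bigr|\le C\delta^{-3/2}H\lambda^2.\tag{9}$$

**Linearization.** Condition on $\tilde P$, and take $P=\bar P$ and $h=\tilde P-\bar P$. Put
$$L_t=\prod_{i\le t}(1+\xi_i),\qquad Z_t=\sum_{i\le t}\xi_i,\qquad Q_t=\sum_{i\le t}\xi_i^2.$$
If $Q_t\le1/4$, then $L_t\ge e^{Z_t-Q_t}\ge1+Z_t-Q_t$. If $Q_t>1/4$, then $1+Z_t-L_t\le2+Z_t^2\le8Q_t+Z_t^2$. So always $(1+Z_t-L_t)_+\le8Q_t+Z_t^2$.

The variable $1+Z_t-L_t$ has mean zero, and $\mathbb E_{\bar P}Z_t^2=\mathbb E_{\bar P}Q_t$. As $r_t\in[0,1]$,
$$\bigl|\mathbb E_{\bar P}[r_t(L_t-1-Z_t)]\bigr|\le9\,\mathbb E_{\bar P}Q_t.$$
Multiply by $\gamma^t$, sum over $t$, and take the posterior $L^2$ norm. Using (8) with $q=4$ and $\sum_t(t+1)\gamma^t=H^2$,
$$\bigl\|\rho(\pi,\tilde P)-\rho(\pi,\bar P)-D\rho(\pi,\bar P)[\tilde P-\bar P]\bigr\|_2\le CH\lambda^2.\tag{10}$$
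This bounds both $|\mathbb E\rho(\pi,\tilde P)-\rho(\pi,\bar P)|$ and $|\sigma(\pi)-\sigma_{\rm lin}(\pi)|$. Combining it with (9) proves the theorem. ∎

### E. Proof of Theorem 4.2

Now $\lambda\le1$. Let $u^\pi$ be the discounted occupancy of $\pi$ in $\bar P$. It is feasible in Algorithm 1, and $u^{\hat\pi}=\hat u$. Define
$$\Delta(s,a)=\bar v(s)-\bar p_{s,a}^\top\bar w_{s,a}\ge0,\qquad\Gamma_\pi(P)=\sum_t\gamma^t\,\mathbb E_P\Delta(s_t,a_t).$$
Telescoping gives
$$\rho(\pi,P)=p_0^\top\bar v-\Gamma_\pi(P)+\sum_t\gamma^t\,\mathbb E_P\bigl[(p_{s_t,a_t}-\bar p_{s_t,a_t})^\top\bar w_{s_t,a_t}\bigr].$$
Thus $G_\pi:=\Gamma_\pi(\bar P)$ is the suboptimality of $\pi$ in the mean model. Differentiating at $\bar P$ gives $D\rho[h]=c(u^\pi)^\top h-D\Gamma_\pi[h]$, and so
$$\bigl|\sigma_{\rm lin}(\pi)-|\Sigma^{1/2}c(u^\pi)|\bigr|\le\bigl\|D\Gamma_\pi(\bar P)[\tilde P-\bar P]\bigr\|_2.\tag{11}$$

**The error from fixing the value function.** Draw a trajectory in $\bar P$, the model $\tilde P$, and a lifetime $\tau$ with $\Pr[\tau\ge t]=\gamma^t$, all independently. Let $Y=\sum_{t\le\tau}\Delta(s_t,a_t)$, and define $Z_t$ as in Appendix D. By the martingale property,
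$$D\Gamma_\pi(\bar P)[\tilde P-\bar P]=\mathbb E[YZ_\tau\mid\tilde P].$$

We have $\mathbb EY=G_\pi$. Given the history through $(s_t,a_t)$ and the event $\tau\ge t$, the sum of the terms of $Y$ from time $t$ onward has expectation at most $\bar v(s_t)\le H$. Hence $\mathbb EY^2\le2HG_\pi$. For $q=2\log(em)\ge2$, interpolation gives
$$\|Y\|_{q/(q-1)}\le G_\pi^{1-1/q}(2H)^{1/q}.$$
The martingale moment inequality and (8) give
$$\|Z_\tau\|_q^2\le q\cdot\frac{Cq^2}m\sum_i\gamma^{2i/q}\le Cq^4\lambda^2.$$

Suppose $G_\pi\le KH\lambda$ with $K\ge1$. Since $(2/\lambda)^{1/q}\le C$, Hölder's inequality bounds (11) by $CKq^2H\lambda^2$. Together with Theorem 4.1, this gives
$$G_\pi\le KH\lambda\quad\Longrightarrow\quad\bigl|\mathrm{VaR}_\delta[\rho(\pi,\tilde P)]-J(u^\pi)\bigr|\le C_\delta Kq^2H\lambda^2.\tag{12}$$

**All relevant policies have small $G_\pi$.** Let $\bar\pi$ be greedy for $\bar v$. Then $\Gamma_{\bar\pi}\equiv0$. By (10), (11) and $\sigma(\bar\pi)\le H\lambda$,
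$$|\Sigma^{1/2}c(u^{\bar\pi})|=\sigma_{\rm lin}(\bar\pi)\le CH\lambda.$$
The inequality $J(\hat u)\ge J(u^{\bar\pi})$ now gives $G_{\hat\pi}\le C_\delta H\lambda$.

In the supremum defining $\rho^\star$, we need only consider policies whose percentile return is at least that of $\bar\pi$. For such a policy $\pi$, applying Theorem 4.1 to $\pi$ and to $\bar\pi$ gives $G_\pi\le C_\delta H\lambda$.

So (12) applies to these policies and to $\hat\pi$, with a common error $\epsilon=C_\delta q^2H^2/m$. Since $J(u^\pi)\le J(\hat u)$,
$$J(\hat u)-\epsilon\le\mathrm{VaR}_\delta[\rho(\hat\pi,\tilde P)]\le\rho^\star\le J(\hat u)+\epsilon.$$
Both claims follow. ∎
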